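# Change Point Estimation by Local Linear Smoothing with Kernels Vanishing at the Origin

Claude

*Autonomous unpublished manuscript*

A jump in a random design regression function can be located by maximizing the difference of right and left local linear smoothers. The rate $n^{-1}$ is usually obtained with a kernel that is positive at the origin. We ask whether positivity is necessary, and whether it is the best choice. We consider kernels behaving like $u^\alpha$ at the origin, errors with finite moments of all orders, and bandwidths between $n^{-1+\kappa}$ and $O(n^{-1/5})$. The rate $n^{-1}$ then holds if and only if $\alpha<1/2$. When the jump shrinks slowly enough, the rescaled error converges, for $\alpha<1/2$, to the maximizer $U_\alpha$ of a fractional Brownian motion with power drift. The variable $U_0$ is the classical limit of least squares and maximum likelihood. Our main result is that, for every nondecreasing, nonconstant loss of polynomial growth, the risk of $|U_\alpha|$ has a strictly negative right derivative at $\alpha=0$. In particular, $EU_\alpha^2=26-\frac19(856\log 2-444)\alpha+o(\alpha)$. For each such loss and for small jumps, a zero of sufficiently small order therefore improves on positivity.

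*AMS subject classifications:* 62G08; 62G20; 60G22; 60J65.

*Key words and phrases:* local linear regression; change points; fractional Brownian motion; Brownian excursion; asymptotic risk.

## 1. INTRODUCTION

A standard way to locate a jump in a regression curve is to smooth the data on each side of a point $t$ and to maximize the difference $\hat\gamma(t)$ of the two fits. The accuracy of the maximizer $\hat\tau$ depends on the behaviour of the one-sided kernel $K$ at the origin.

Müller [14] used kernels with a zero of integer order and obtained rates slower than $n^{-1}$. Loader [13], for a fixed design, and Grégoire and Hamrouni [7], for a random design, obtained the rate $n^{-1}$ under the condition $K(0)>0$. Huh and Park [10] treated derivatives. Another route to $n^{-1}$ adds a second estimation step [6, 15]. In [7] positivity is a basic assumption, and kernels vanishing at both ends of their support are said to lose a power of $n$.

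This leaves out kernels that vanish like $u^\alpha$ with $0<\alpha<1$. We show that the rate $n^{-1}$ survives exactly when $\alpha<1/2$. Positive kernels thus have competitors at the same rate, and one can ask which has the smaller risk.

For small jumps, positive kernels lead to the maximizer $U_0$ of $B(z)-|z|/2$, where $B$ is a two-sided Brownian motion. This is also the limit of the maximum likelihood estimate of a jump location in Gaussian white noise, and $EU_0^2=26$ [11, Chap. VII]. A kernel vanishing at the origin gives the least weight to the observations nearest the candidate point, so one would expect it to do worse. We prove that, to first order in $\alpha$, it does better under every loss that increases with the absolute error and grows at most polynomially.

The inefficiency of $U_0$ is known. Bayes estimates attain the quadratic risk $16\zeta(3)\approx19.23$ [11, 17]; see [9, 20] for Bayes methods in jump regression. They require a known or estimated likelihood. We do not claim to reach their risk. The gain here comes from changing the kernel alone, with no knowledge of the jump size, the noise level or the design density.

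Fractional Brownian limits and the exponent $1/2$ are familiar when the *signal* has a cusp [4], and fitting a signal of the wrong regularity can slow the rate [3]. In our problem the signal has an ordinary jump and only the kernel is rough. Expansions around Hurst index $1/2$ were obtained by Delorme and Wiese [5], through path integrals, and rigorously by Bisewski, Dębicki and Rolski [1] for expected suprema and related functionals. We need the derivative of the *law of the maximizer*, and its sign. We express it through paths with two equal maxima, and the sign then follows from a correlation inequality.

Section 2 gives the assumptions and Section 3 the results. Section 4 evaluates two constants and discusses what remains open. The main proofs occupy Sections 5 and 6.

## 2. THE MODEL AND SOME PRELIMINARIES

We observe independent, identically distributed pairs $(X_i,Y_i)$, $i\le n$, with

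$$Y_i=m_0(X_i)+\gamma_n 1\{X_i\ge\tau\}+\sigma(X_i)\varepsilon_i ,\qquad 0<\tau<1 .$$

The following conditions hold throughout.

(A1) The density $f$ of $X_i$ is continuous and positive on $[0,1]$.

(A2) $m_0\in C^2[0,1]$, $\sigma$ is continuous, and $\sigma(\tau)>0$.

(A3) $\varepsilon_i$ is independent of $X_i$, with mean 0, variance 1 and finite moments of all orders.

(A4) The kernel has *order* $\alpha\ge0$. That is, $K(u)=u^\alpha k(u)$ on $[0,1]$ and $K=0$ elsewhere, where $k\in C^2[0,1]$, $k\ge0$, $k(0)>0$ and $k(1)=0$.

(A5) The jumps $\gamma_n>0$ are bounded. The bandwidth $h=h_n$ satisfies $nh^5=O(1)$, and $nh\gamma_n^2\ge n^\kappa$ for some $\kappa>0$ and all large $n$.

Order 0 corresponds to the positivity condition of [7]. A simple kernel of order $\alpha$ is $u^\alpha(1-u^2)$.

Put $u_i^\pm=\pm(X_i-t)/h$ and $\mathbf u_i^\pm=(1,u_i^\pm)^T$, counting a point $X_i=t$ on the right only. For marks $\xi_i$ let

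$$\mathbf S_\pm(t)=\frac1{nh}\sum_i K(u_i^\pm)\mathbf u_i^\pm(\mathbf u_i^{\pm})^T,\qquad \mathbf T_\pm[\xi](t)=\frac1{nh}\sum_i K(u_i^\pm)\mathbf u_i^\pm\xi_i ,$$

and let $\mathbf a_\pm=\mathbf S_\pm^{-1}(1,0)^T$. The jump estimate is

$$\hat\gamma(t)=\mathbf a_+(t)^T\mathbf T_+[Y](t)-\mathbf a_-(t)^T\mathbf T_-[Y](t),$$

set to 0 where either matrix is singular. We take $\hat\tau$ to be the smallest maximizer on $[h,1-h]$ of the upper semicontinuous envelope of $\hat\gamma$.

With $K_j=\int u^jK(u)\,du$, the equivalent kernel is

$$M(u)=\frac{(K_2-K_1u)K(u)}{K_0K_2-K_1^2}.$$

It integrates to 1, changes sign at most once, and satisfies $M(u)\sim M_0u^\alpha$ at $0$ with $M_0>0$. Hence

$$\int_0^uM(x)\,dx\ge c\,u^{1+\alpha},\qquad 0\le u\le2. \tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm.

## 3. THE MAIN RESULTS

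Let $\delta_n=\gamma_n/\sigma(\tau)$, $r_n=nf(\tau)\delta_n^2$ and $N=hr_n$. The deviation process is

$$\mathscr Z_n(z)=\frac{N^{1+\alpha}}{2M_0\gamma_n}\big(\hat\gamma(\tau+z/r_n)-\hat\gamma(\tau)\big).$$

To describe its limits for $\alpha<1/2$, put

$$w_z(x)=\operatorname{sgn}(x-z)|x-z|^\alpha-\operatorname{sgn}(x)|x|^\alpha .$$

For $\delta>0$, take a Poisson process $(x_i)$ of intensity $\delta^{-2}$ on $\mathbb R$, marked by independent errors $\varepsilon_i$, and define the fractional shot noise

$$\mathscr Z_{\alpha,\delta}(z)=\frac\delta2\sum_iw_z(x_i)\varepsilon_i-\frac{\delta^2}2\sum_{x_i\text{ between }0\text{ and }z}|x_i-z|^\alpha . \tag{2}$$

The first sum is the $L^2$ limit of the sums over $|x_i|\le A$. For $\delta=0$, with $W$ a two-sided Brownian motion, define

$$\mathscr Z_{\alpha,0}(z)=\frac12\int w_z\,dW-\frac{|z|^{1+\alpha}}{2(1+\alpha)} . \tag{3}$$

The integral is a multiple of fractional Brownian motion with index $\alpha+1/2$.

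**THEOREM 3.1.** *Assume* (A1)–(A5) *with* $0\le\alpha<1/2$.

(a) *The sequence $r_n(\hat\tau-\tau)$ is bounded in $L^q$ for every finite $q$.*

(b) *Suppose that $\delta_n\to\delta$, and that $\alpha>0$ or $\delta=0$. Then $\mathscr Z_n\Rightarrow\mathscr Z_{\alpha,\delta}$ in the uniform norm on compact sets.*

(c) *If in addition $\delta=0$ or the error law has no atoms, then $\mathscr Z_{\alpha,\delta}$ has a.s. a unique maximizer. It is a.s. nonzero, and $r_n(\hat\tau-\tau)$ converges to it in law.*

At $\alpha=0$, (2) is a compound Poisson process. The additional linear drift stated in [7, Theorem 3.1] does not appear in our expansion, and we do not use that theorem.

The restriction on $\alpha$ is sharp.

**THEOREM 3.2.** *Assume* (A1)–(A5) *with a fixed jump. Then $n(\hat\tau-\tau)=O_P(1)$ if $\alpha<1/2$, whereas $n|\hat\tau-\tau|\to\infty$ in probability if $\alpha\ge1/2$.*

We now compare orders below $1/2$. Let $U_\alpha$ be the maximizer of (3). By a *loss* we mean a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ of at most polynomial growth that is not constant on $(0,\infty)$. Examples are the powers $u^p$ and the indicators $1\{u>x\}$, with $p,x>0$.

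Let $\mathscr R$ be the norm of a three-dimensional Brownian motion started at 0 with a drift of length $1/2$. For $\zeta>0$, build a process $R$ on $\mathbb R$ from three independent pieces. On $[-\zeta/2,\zeta/2]$ it is a Brownian excursion, and $R(\pm(\zeta/2+s))$, $s\ge0$, are copies of $\mathscr R$. For $\theta,y>0$ put

$$c_\zeta(\theta,y)=-E\operatorname{Cov}\big(e^{-R(\theta)},R(y)\mid R(0)\big),$$

$$p_\zeta(y)=\frac1{|y-\zeta/2|}-\frac1{y+\zeta/2},\qquad \omega(\zeta)=\frac{e^{-\zeta/8}}{\sqrt{8\pi\zeta^3}} .$$

**THEOREM 3.3.** *For every loss $\ell$,*

$$E\ell(|U_\alpha|)=E\ell(|U_0|)-D(\ell)\,\alpha+o(\alpha)\qquad(\alpha\downarrow0),$$

*where $0<D(\ell)<\infty$. Moreover $c_\zeta\ge0$, and*

$$D(\ell)=\iiint_{(0,\infty)^3}\big[\ell(\theta+\tfrac\zeta2)-\ell(|\theta-\tfrac\zeta2|)\big]\,p_\zeta(y)\,c_\zeta(\theta,y)\,\omega(\zeta)\,dy\,d\theta\,d\zeta. \tag{4}$$

The formula has a simple interpretation. A small $\alpha$ matters only when the log-likelihood has two nearly equal peaks, a distance $\zeta$ apart. The fractional kernel then prefers the broader peak, and the true change point tends to be nearer to that one.

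**COROLLARY 3.1.** *For every loss $\ell$ there is $\alpha_0\in(0,1/2)$ with the following property. Let $\hat\tau_\alpha$ use a kernel of order $\alpha\in(0,\alpha_0)$, and let $\hat\tau_0$ use a kernel of order $0$. Their bandwidths may differ.*

(a) *If $\gamma_n\to0$ and both bandwidths satisfy* (A5), *then*

$$\limsup_n E\ell(r_n|\hat\tau_\alpha-\tau|)<\liminf_nE\ell(r_n|\hat\tau_0-\tau|). \tag{5}$$

(b) *If both bandwidths satisfy $nh^5=O(1)$ and $nh\ge n^\kappa$, then* (5) *holds for every sufficiently small fixed jump.*

*Proof of Corollary 3.1.* By Theorem 3.3, choose $\alpha_0$ so that $E\ell(|U_\alpha|)<E\ell(|U_0|)$ on $(0,\alpha_0)$. At any fixed point, fractional Brownian motion has a.s. an infinite upper right derivative, so $U_\alpha$ and $U_0$ have no atoms. Theorem 3.1 then gives convergence of both risks, which proves (a).

If (b) failed, there would be jumps $\gamma^{(j)}\to0$ violating (5). Choose increasing $n_j$ with $(\gamma^{(j)})^2\ge n_j^{-\kappa/2}$ at which the first risk is at least the second minus $1/j$. This contradicts (a) along the subsequence $n_j$. ∎

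**COROLLARY 3.2.** *As $\alpha\downarrow0$,*

$$E|U_\alpha|=3-(5-6\log2)\,\alpha+o(\alpha),\qquad EU_\alpha^2=26-\frac{856\log2-444}{9}\,\alpha+o(\alpha).$$

The two slopes are approximately $-0.841$ and $-16.59$.

## 4. EXPLICIT CONSTANTS AND RELATED ISSUES

*Proof of Corollary 3.2.* The values 3 and 26 are classical. We evaluate (4) for $\ell(u)=u$ and $\ell(u)=u^2$. By independence, $c_\zeta(\theta,y)$ vanishes unless $\theta$ and $y$ both exceed $\zeta/2$ (the outer part) or are both smaller (the inner part).

Write $v_\lambda=\sqrt{1+8\lambda}$ and $v=v_\lambda$, so that $d\lambda=v\,dv/4$. Brownian motion killed at 0 and at rate $s^2/8$ has Green function $g_s(x,y)=(2/s)(e^{-s|x-y|/2}-e^{-s(x+y)/2})$. Direct integration gives

$$F(P,s,Q):=\int_0^\infty\!\!\int_0^\infty xe^{-Px/2}g_s(x,y)e^{-Qy/2}\,dx\,dy=\frac{32(2P+Q+s)}{(Q+s)(P+s)^2(P+Q)^2}.$$

*The outer part.* The process $\mathscr R$ is the diffusion with generator $\frac12\partial^2+\frac12\coth(x/2)\partial$ [16]. Its $\lambda$-resolvent density is $g_v(x,y)\sinh(y/2)/\sinh(x/2)$, which equals $4\sinh(y/2)e^{-vy/2}$ at $x=0$. Splitting according to the order of $s$ and $u$, and writing $V=v_{\lambda+\mu}$, we get

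$$\begin{aligned}-\operatorname{Cov}&\Big(\int_0^\infty e^{-\mu s-\mathscr R_s}ds,\int_0^\infty e^{-\lambda u}\mathscr R_u\,du\Big)=\frac{256\,v}{(v_\mu+1)(v_\mu+3)(v^2-1)^2}\\&-2\big[F(V,v_\mu,1)-F(V,v_\mu,3)+F(-1,v,V+2)-F(1,v,V+2)\big].\end{aligned}$$

Its value and minus its $\mu$-derivative at $\mu=0$ are

$$b_0=\frac{128}{(v-1)(v+1)^3(v+3)},\qquad b_1=\frac{128(v^3+9v^2+33v+37)}{v(v-1)(v+1)^4(v+3)^2}.$$

In (4) put $\theta=\zeta/2+s$ and $y=\zeta/2+u$. The bracket becomes $\zeta$ or $2\zeta s+\zeta^2$, and

$$p_\zeta(y)=\int_0^\infty e^{-\lambda u}(1-e^{-\lambda\zeta})\,d\lambda .$$

Also $\int\zeta e^{-\lambda\zeta}\omega\,d\zeta=v^{-1}$ and $\int\zeta^2e^{-\lambda\zeta}\omega\,d\zeta=4v^{-3}$. By partial fractions, the two outer parts are

$$\frac14\int_1^\infty(v-1)b_0\,dv=4\log2-2,$$

$$\int_1^\infty\Big[\frac{v-1}2b_1+(v-v^{-2})b_0\Big]dv=\frac{1432}9\log2-\frac{284}3 .$$

*The inner part.* Let $\mathbf e$ be a Brownian excursion on $[0,\zeta]$. Folding both variables about $\zeta/2$ shows that the inner part equals

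$$\int_0^\infty\omega(\zeta)\,E\int_0^\zeta\!\!\int_0^\zeta[\ell(t)-\ell(\zeta-t)]\,e^{-\mathbf e(t)}\,\frac{\mathbf e(u)}u\,du\,dt\,d\zeta .$$

Mix the excursion laws with weight $(8\pi\zeta^3)^{-1/2}d\zeta$. The two-point density of the resulting measure is the product of two first passage densities and the killed transition density. Therefore

$$\begin{aligned}\int\omega(\zeta)\,E\iint &e^{-\mu t-\nu(\zeta-t)-\lambda u}e^{-\mathbf e(t)}\mathbf e(u)\,du\,dt\,d\zeta\\&=F(v_{\lambda+\mu},v_\mu,v_\nu+2)+F(v_\nu,v_{\lambda+\nu},v_{\lambda+\mu}+2).\end{aligned}$$

Apply $\partial_\nu-\partial_\mu$, respectively $\partial_\mu^2-\partial_\nu^2$, at $\mu=\nu=0$, and integrate over $\lambda$. The two inner parts are

$$\int_1^\infty\frac{16(v-1)}{(v+1)^3(v+3)^2}\,dv=7-10\log2,$$

$$\int_1^\infty\frac{32(v-1)(3v^4+22v^3+45v^2+36v+6)}{v^2(v+1)^4(v+3)^3}\,dv=\frac{136}3-64\log2 .$$

Adding the outer and inner parts finishes the proof. ∎

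*Choice of the order.* Theorem 3.3 is a first order statement. The threshold $\alpha_0$ depends on the loss and is not explicit, and we do not assert that one $\alpha$ serves all losses. We have not determined the best order for a given loss.

*Larger jumps.* Theorem 3.2 covers every fixed jump, but the risk comparison is proved only for small ones. For larger jumps the limit (2) depends on the whole error law, and the comparison remains open.

## 5. PROOF OF THEOREMS 3.1 AND 3.2

We begin with a maximal inequality. For $0\le\beta<1/2$, let $\mathscr G_\beta$ consist of the functions $g$ that vanish outside $[0,1]$, are $C^1$ on $(0,1]$ with $g(1)=0$, satisfy $|g'(u)|\le Cu^{\beta-1}$, and have total variation at most $Cu^\beta$ on $(-\infty,u]$ for $u>0$. The functions $u^jK(u)$ belong to $\mathscr G_\beta$ whenever $\beta\le\alpha$.

**LEMMA 5.1.** *Let $g\in\mathscr G_\beta$, and let $\xi_i=\xi_n(X_i,\varepsilon_i)$ satisfy $|\xi_i|\le C(1+|\varepsilon_i|)$. Let $\tilde S(t)$ be $\sum_ig(u_i^\pm)\xi_i$ minus its mean. For $q\ge2$ and $c/n\le d\le2h$, uniformly in $t_0$,*

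$$\Big\|\sup_{|t-t_0|\le d}|\tilde S(t)-\tilde S(t_0)|\Big\|_q\le C(d/h)^\beta\sqrt{nd},\qquad \Big\|\sup_{|t-t_0|\le 2h}|\tilde S(t)|\Big\|_q\le C\sqrt{nh}.$$

*Proof of Lemma 5.1.* Let $\mathbb G(x)$ be $\sum_i\xi_i1\{X_i<x\}$ minus its mean. Symmetrize and order the sample by the $X_i$. The inequalities of Lévy, Khintchine and Rosenthal give

$$\Big\|\sup_{|x-t_0|\le2d}|\mathbb G(x)-\mathbb G(t_0)|\Big\|_q\le C\Big\|\sum_i\xi_i^21\{|X_i-t_0|\le2d\}\Big\|_{q/2}^{1/2}\le C\sqrt{nd}. \tag{6}$$

Put $e=d/h$, $g_2(u)=g(u)\min(1,u/e)$ and $g_1=g-g_2$. The function $g_1$ is supported on $[0,e]$ and has variation at most $Ce^\beta$. Integration by parts and (6) bound its contribution.

The function $g_2$ is Lipschitz, with $|g_2'(u)|\le C\max(u,e)^{\beta-1}$. Hence $\int|g_2'|^q\le Ce^{q(\beta-1)+1}$ for all $q\ge2$. This is where $\beta<1/2$ is needed. By Rosenthal's inequality, the $t$-derivative of the contribution of $g_2$ has norm at most $Ch^{-1}e^{\beta-1}\sqrt{nd}$. Integrating over $|t-t_0|\le d$ proves the first bound. The second follows from the first and Rosenthal's inequality at $t_0$. ∎

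### 5.1. An Approximation for the Deviation Process

Cover $[h,1-h]$ by $O(1/h)$ intervals of length $h$, and apply Lemma 5.1 with $\beta=0$ and large $q$. By (A5), there is an event $\Omega_n$, with $P(\Omega_n^c)=O(n^{-A})$ for every $A$, on which $\mathbf S_\pm-E\mathbf S_\pm$ and $\mathbf T_\pm[\sigma\varepsilon]$ are uniformly at most $\gamma_nn^{-\kappa/4}$. On $\Omega_n$, uniformly in $t$,

$$f(t)\,\mathbf a_\pm(t)\to(K_2,-K_1)^T/(K_0K_2-K_1^2). \tag{7}$$

Let $J(t)$ be the jump estimate computed from the responses $1\{X_i\ge\tau\}$. Then $J(\tau)=1$, and $J(t)=0$ for $|t-\tau|\ge h$. Local linear fits reproduce lines, so $m_0$ contributes $O(h^2)=o(\gamma_n)$ to $\hat\gamma$. Thus $\hat\gamma=\gamma_nJ+o(\gamma_n)$ uniformly on $\Omega_n$, and $|\hat\tau-\tau|\le h$ there for large $n$.

In the rest of this subsection $\alpha<1/2$, and all norms are restricted to $\Omega_n$. Write

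$$\hat\gamma(t)-\hat\gamma(\tau)=-\gamma_n(1-J(t))+\sum_\pm\pm\,\mathbf a_\pm(\tau)^T\big(\mathbf T_\pm[\sigma\varepsilon](t)-\mathbf T_\pm[\sigma\varepsilon](\tau)\big)+\rho(t). \tag{8}$$

We bound the three terms uniformly over $|t-\tau|\le d$, where $1/r_n\le d\le2h$.

*The remainder.* For bounded marks, the increments of $\mathbf T_\pm$ have norm $O(d/h)$. Their means satisfy this bound because $K$ has bounded variation, and their fluctuations do so by Lemma 5.1. The same holds for $\mathbf S_\pm$, hence for $\mathbf a_\pm$. The remainder consists of the terms $\pm(\mathbf a_\pm(t)-\mathbf a_\pm(\tau))^T\mathbf T_\pm[\sigma\varepsilon](t)$ and the increment due to $m_0$. On $[\tau-3h,\tau+3h]$, the function $m_0$ is a line plus $h^2$ times a bounded mark. Consequently

$$\big\|\sup|\rho|\big\|_q\le C\frac dh\big((nh)^{-1/2}+h^2\big)\le C\frac dh(nh)^{-1/2}. \tag{9}$$

*The noise.* By Lemma 5.1, the middle term of (8) has norm at most $C(d/h)^{\alpha+1/2}(nh)^{-1/2}$.

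*The step.* Since each fit reproduces constants,

$$1-J(t)=\mathbf a_\pm(t)^T\frac1{nh}\sum_{X_i\text{ between }\tau\text{ and }t}K(u_i^\pm)\mathbf u_i^\pm , \tag{10}$$

with the upper sign when $t<\tau$. Put $u=|t-\tau|/h$. By (7), replacing the sum by its mean gives $\int_0^uM+o(u^{1+\alpha})$, uniformly for $u\le2$. By (6) and integration by parts, the error of this replacement has norm at most $C(d/h)^{\alpha+1/2}(nh)^{-1/2}$.

Now take $d=\Lambda/r_n$, and recall (1) and $N\asymp nh\gamma_n^2$. For $1\le\Lambda\le2N$ we obtain, on $\Omega_n$,

$$\mathscr Z_n(z)\le-c|z|^{1+\alpha}+E_n(\Lambda)\quad(|z|\le\Lambda),\qquad\|E_n(\Lambda)\|_q\le C\Lambda^{\alpha+1/2}. \tag{11}$$

For fixed $\Lambda$, the remainder contributes $O_P(N^{\alpha-1/2})$ to $\mathscr Z_n$, and the fluctuation of the step contributes $O_P(\gamma_n)$.

### 5.2. Proof of Theorem 3.1

(a) Let $\hat z=r_n(\hat\tau-\tau)$. Since $\mathscr Z_n(0)=0$, (11) and Markov's inequality give

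$$P(\Omega_n,\ \Lambda/3<|\hat z|<\Lambda)\le C\Lambda^{-q/2}$$

for every $q$. Sum over shells, and use $|\hat z|\le Cn$ on $\Omega_n^c$.

(b) Put $x_i=r_n(X_i-\tau)$ and $m_n(x)=\operatorname{sgn}(x)N^\alpha M(|x|/N)/M_0$. Let $W_n$ vanish at 0 and jump by $\delta_n\varepsilon_i\sigma(X_i)/\sigma(\tau)$ at each $x_i$. By (7)–(10), uniformly for $|z|\le\Lambda$,

$$\mathscr Z_n(z)=\frac12\int[m_n(x-z)-m_n(x)]\,dW_n(x)-\frac{\delta_n^2}2\sum_{x_i\text{ between }0\text{ and }z}|x_i-z|^\alpha+o_P(1).$$

Let $A>2\Lambda$. Since $|m_n'(x)|\le C|x|^{\alpha-1}$, the part of the integral over $|x|>A$ has a $z$-derivative of $L^2$ norm at most $CA^{\alpha-1/2}$. Its supremum over $|z|\le\Lambda$ is therefore negligible as $A\to\infty$, uniformly in $n$. The same bound applies to (2) and (3).

On compact sets, $m_n(x)-\operatorname{sgn}(x)|x|^\alpha$ tends to zero in total variation. It remains to treat $\int_{-A}^Aw_z\,dW_n$ together with the sum.

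If $\delta>0$, the marked points in $[-A,A]$ converge in law to the marked Poisson process. Since $\alpha>0$, both terms are continuous functions of these points in the uniform norm.

If $\delta=0$, condition on the design. Then $W_n$ has independent increments and satisfies Lindeberg's condition, and its variance function tends in probability to $|x|$. Hence $W_n\Rightarrow W$. Integration by parts shows that $W_n\mapsto\int_{-A}^Aw_z\,dW_n$ is continuous in the uniform norm. The sum converges to the drift in (3) by the estimates following (10).

(c) The bound (11) passes to the limit. By the Borel–Cantelli lemma, $\mathscr Z_{\alpha,\delta}(z)\le-c|z|^{1+\alpha}$ for large $|z|$, so a maximizer exists.

For $\delta=0$ it is unique, because a continuous Gaussian process with nondegenerate increments a.s. cannot attain its supremum twice [12, Lemma 2.6]. It is nonzero because the upper right derivative at 0 is infinite.

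For $\delta>0$, condition on everything except the mark $\varepsilon_1$ of the first positive point $x_1$. The maximum is a convex function of $\varepsilon_1$, and each maximizer $z$ supplies the subgradient $\delta w_z(x_1)/2$. This is strictly decreasing in $z$, so two maximizers can occur for only countably many values of $\varepsilon_1$. Likewise, the derivative of (2) at 0 exists and vanishes for only one value of $\varepsilon_1$.

The limit is thus continuous with a unique maximizer, and $\hat z$ is tight by (a). The argmax theorem [18, Theorem 3.2.2] completes the proof. ∎

### 5.3. Proof of Theorem 3.2

Only $\alpha\ge1/2$ remains. Now $r_n\asymp n$. Fix $\Lambda$, let $t=\tau+z/r_n$ with $|z|\le\Lambda$, and put

$$s_n^2=N^{-1}\int_{2\Lambda/N}^1M'(u)^2\,du .$$

This is of order $N^{-1}\log N$ if $\alpha=1/2$, and of order $N^{-1}$ otherwise. In both cases $N^{-\alpha}=o(s_n)$. We examine (8) multiplied by $N$.

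By (10), the step contributes $O_P(N^{-\alpha})$.

The increments of $(nh)^{-1}\sum_i(u_i^\pm)^jK(u_i^\pm)$, $j\le3$, are $o_P(N^{-1})$. For their means this follows from the continuity of $f$, and for their fluctuations from Lemma 5.1 with $\beta=1/4$. Write $m_0$ as its quadratic Taylor polynomial plus $o(h^2)$. The polynomial contributes $h^2$ times a smooth function of these sums. The argument for (9) therefore gives $N\rho=o_P(N^{-1/2})=o_P(s_n)$.

In the noise term, the points with $|x_i|\le2\Lambda$ contribute $O_P(N^{-\alpha})$. For the other points, first replace $\mathbf a_\pm(\tau)$ by its limit. Their contribution then has a $z$-derivative equal to a nonzero constant times

$$\Gamma_n(z)=\frac1N\sum_{|x_i|>2\Lambda}M'(|x_i-z|/N)\,\sigma(X_i)\varepsilon_i .$$

We have $\|\Gamma_n(z)-\Gamma_n(0)\|_2=o(s_n)$ uniformly in $z$. For $\alpha>1/2$ this is the continuity of translations of $M'\in L^2$. For $\alpha=1/2$, the bound $|M''(u)|\le Cu^{-3/2}$ on $(0,1)$ makes the squared norm $O(N^{-1})$.

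The coefficients in $\Gamma_n(0)$ are uniformly $o(s_n)$, so $\Gamma_n(0)/s_n$ has a nondegenerate normal limit. The same variance bounds for $K$ and $uK$ show that replacing $\mathbf a_\pm(\tau)$ costs $o_P(s_n)$.

Hence $N(\hat\gamma(t)-\hat\gamma(\tau))/s_n$ converges in law, uniformly on $[-\Lambda,\Lambda]$, to a line with a.s. nonzero slope. It follows that $P(|\hat z|\le\Lambda/2)\to0$, and $\Lambda$ was arbitrary. ∎

## 6. PROOF OF THEOREM 3.3

Throughout this section $0\le\alpha\le1/4$. Put $B=-W$ and $L(t)=B(t)-|t|/2$.

### 6.1. A Pathwise Expansion

For a path $y$ with $y(0)=0$, let $I_0y=y$ and, for $\alpha>0$,

$$I_\alpha y(t)=\frac\alpha2\lim_{A\to\infty}\int_{-A}^A\big(|s-t|^{\alpha-1}-|s|^{\alpha-1}\big)y(s)\,ds .$$

Integration by parts in (3) gives $\mathscr Z_{\alpha,0}=I_\alpha L$. Since $\frac\alpha2\int_{-1}^1|s|^{\alpha-1}ds=1$, we have $I_\alpha y=y+\alpha\Delta_\alpha y$, where

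$$\Delta_\alpha y(t)=\frac12\lim_{A\to\infty}\int_{-A}^A\Big\{|s-t|^{\alpha-1}\big[y(s)-y(t)1_{\{|s-t|<1\}}\big]-|s|^{\alpha-1}y(s)\Big\}ds . \tag{12}$$

Suppose that $y$ is locally Hölder and $y(s)+|s|/2=O(|s|^{3/5})$ at infinity. Pairing $s$ with $-s$ for large $|s|$ and using dominated convergence shows that (12) makes sense at $\alpha=0$, and that $\Delta_\alpha y\to\Delta_0y$ locally uniformly.

There are variables $H_\alpha\ge1$, with each moment bounded uniformly in $\alpha$, such that

$$\begin{gathered}|I_\alpha B(t)|\le H_\alpha(1+|t|)^{4/5},\\ |\Delta_\alpha L(t)-\Delta_\alpha L(s)|\le H_\alpha(1+|s|+|t|)^2\min(1,|t-s|)^{2/5}.\end{gathered} \tag{13}$$

Indeed, $I_\alpha B$ is self-similar with index at most $3/4$. The process $\Delta_\alpha B$ is Gaussian with stationary increments. Differentiating $w_t(s)=t^\alpha w_1(s/t)$ in $\alpha$ bounds its variance at lag $t>0$ by $Ct(1+t^{1/2})(1+\log^2t)$. The deterministic part of $\Delta_\alpha L$ has derivative of modulus $||t|^\alpha-1|/(2\alpha)$. Kolmogorov's criterion, summed over dyadic intervals for the first bound and over unit intervals for the second, gives (13).

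In particular, every moment of $U_\alpha$ is bounded uniformly in $\alpha$.

### 6.2. Paths with Two Equal Maxima

Fix $x>0$. We tilt the path until its maximizer crosses $x$, in the spirit of the argmax process studied by Groeneboom [8].

Choose a smooth, compactly supported $\phi\ge0$ that is positive on $[-1,1]$ and has $\int\phi^2=1$. Put

$$\chi(t)=\int_0^t\phi(s-x)\,ds,\qquad \xi=\int\phi(s-x)\,dB(s),\qquad\chi_\alpha=I_\alpha\chi .$$

Then $\xi$ is standard normal and independent of $\tilde L=L-\xi\chi$. For $\alpha>0$, $\chi_\alpha'$ is the convolution of $\chi'$ with $\frac\alpha2|s|^{\alpha-1}$. Consequently, uniformly in $\alpha$ and $x$,

$$\chi_\alpha'\ge c\,1_{[x-1,x+1]},\qquad|\chi_\alpha(t)|\le C(1+|t|)^{1/4},\qquad|(\Delta_\alpha\chi)'|\le C. \tag{14}$$

Define

$$G_\alpha(\eta)=\sup_{t\ge x}I_\alpha(L+\eta\chi)(t)-\sup_{t\le x}I_\alpha(L+\eta\chi)(t).$$

Almost surely, for every $\eta$, neither supremum is attained at $x$, because the increments of $I_\alpha B$ from $x$ have infinite upper slope on both sides. By (14), $G_\alpha$ is therefore continuous and strictly increasing from $-\infty$ to $\infty$. Let $\eta_\alpha$ be its zero.

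The variable $\xi_\alpha=\xi+\eta_\alpha$ depends only on $\tilde L$, and a.s. $U_\alpha>x$ exactly when $\xi>\xi_\alpha$. With $\varphi$ and $\bar\Phi$ the standard normal density and tail function,

$$P(U_\alpha>x)=E\bar\Phi(\xi_\alpha). \tag{15}$$

The path $L^*=L+\eta_0\chi$ has equal maxima on the two sides of $x$. To describe its law, let $Q_{a,b}$ be the law of the process $R$ of Section 3, with $\zeta=b-a$, translated so that its zeros are $a$ and $b$.

**LEMMA 6.1.** *Almost surely $L^*$ has exactly two maximizers, $a<x<b$. For every measurable $\Psi\ge0$,*

$$E\Big[\frac{\varphi(\xi_0)\Psi(L^*)}{\chi(b)-\chi(a)}\Big]=\iint_{a<x<b}\omega(b-a)\,E_{Q_{a,b}}\big[e^{-R(0)}\Psi(R(0)-R)\big]\,da\,db . \tag{16}$$

*Proof of Lemma 6.1.* For the path $L$ itself, let $a$ and $b$ be its maximizers to the left and right of $x$. Put $m_-=L(a)-L(x)$ and $m_+=L(b)-L(x)$. Take $\Psi$ bounded and continuous for locally uniform convergence, with $\Psi(L)e^{-L(x)}$ bounded. We compute in two ways the limit, as $\epsilon\downarrow0$, of

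$$\epsilon^{-1}E\big[\Psi(L)(\chi(b)-\chi(a));\ 0<m_+-m_-<\epsilon\big]. \tag{17}$$

Given $\tilde L$, the map $\xi\mapsto m_+-m_-$ is Lipschitz and strictly increasing, with derivative $\chi(b)-\chi(a)$ almost everywhere. A change of variable and bounded convergence show that (17) tends to $E[\varphi(\xi_0)\Psi(L^*)]$.

For the second computation, let $P_x$ be the law under which the drift of $L$ changes sign at $x$ instead of 0. Then $dP/dP_x=e^{-L(x)}$. Under $P_x$, the two paths leaving $x$ are independent Brownian motions with drift $-1/2$.

We use Williams' decomposition [19]. The maximum of such a motion is standard exponential. Given that it equals $m$, the path is a Brownian motion with drift $+1/2$ run until it hits $m$, followed by an independent copy of $m-\mathscr R$.

Hitting times are a.s. continuous at each fixed level. Hence (17) tends to

$$\int_0^\infty e^{-2m}E_x\big[\Psi(L)(\chi(b)-\chi(a))e^{-L(x)}\mid m_-=m_+=m\big]\,dm .$$

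With $R=\max L-L$ we have $e^{-L(x)}=e^{m-R(0)}$. Removing the drift from the two first passage pieces introduces the Girsanov factor $e^{m-(b-a)/8}$. The exponentials in $m$ cancel.

What remains is Lebesgue measure for $m=R(x)$, with two driftless motions run from $m$ until they hit 0. Put $s=x-a$ and $t=b-x$. The joint density of $(m,s,t)$ is

$$\frac{m^2}{2\pi(st)^{3/2}}\exp\Big(-\frac{m^2}{2s}-\frac{m^2}{2t}\Big).$$

This is $(8\pi(s+t)^3)^{-1/2}$ times the density at time $s$ of an excursion of length $s+t$. Given $(m,s,t)$, the two pieces are three-dimensional Bessel bridges. They therefore form a Brownian excursion on $[a,b]$, as in Bismut's decomposition [2].

Our test functions determine the measures. We have thus proved (16) with the factor $\chi(b)-\chi(a)$ moved to the right side. Since $\varphi>0$, the assertion about maximizers follows, and then so does (16). ∎

### 6.3. Differentiation of the Error Probability

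From now on $a<x<b$ are the maximizers of $L^*$.

**LEMMA 6.2.** *As $\alpha\downarrow0$,*

$$\frac{\eta_\alpha-\eta_0}\alpha\to-\frac{\Delta_0L^*(b)-\Delta_0L^*(a)}{\chi(b)-\chi(a)}$$

*in probability. Moreover, $\|(\eta_\alpha-\eta_0)/\alpha\|_{4/3}\le C(1+x)^C$ uniformly in $\alpha$ and $x$.*

*Proof of Lemma 6.2.* Let $\Pi$ denote any quantity of the form $C(H_0+H_\alpha+x)^C$. By (14),

$$|\eta_\alpha|\le C\big(\sup I_\alpha L-\min_\pm I_\alpha L(x\pm1)\big)\le\Pi .$$

The path

$$Y=I_\alpha(L+\eta_\alpha\chi)=L^*+\alpha\Delta_\alpha L^*+(\eta_\alpha-\eta_0)\chi_\alpha$$

has maximizers $a'<x<b'$. By (13) and (14), $a,b,a',b'$ are all bounded in modulus by $\Pi$.

We have $Y(b)\le Y(a')$ and $L^*(b)\ge L^*(a')$. Similarly, $Y(b')\ge Y(a)$ and $L^*(b')\le L^*(a)$. Subtracting gives

$$-\frac{\Delta_\alpha L^*(b')-\Delta_\alpha L^*(a)}{\chi_\alpha(b')-\chi_\alpha(a)}\le\frac{\eta_\alpha-\eta_0}\alpha\le-\frac{\Delta_\alpha L^*(b)-\Delta_\alpha L^*(a')}{\chi_\alpha(b)-\chi_\alpha(a')} . \tag{18}$$

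With $d=\min(1,x-a,b-x)$, (13) and (14) now yield

$$|\eta_\alpha-\eta_0|/\alpha\le\Pi\,d^{-3/5}. \tag{19}$$

Thus $Y\to L^*$ locally uniformly in probability. Since $a',b'$ are tight and $L^*$ has just one maximizer on each side of $x$, we get $a'\to a$ and $b'\to b$ in probability. The convergence now follows from (18).

For the moment bound we estimate $P(d<\epsilon)$, $\epsilon<1$. Outside an event of probability at most $C(1+x)^C\epsilon$, we have $|\eta_0|\le\epsilon^{-1/40}$, and the oscillation of $B$ on $[x-\epsilon,x+\epsilon]$ is at most $\epsilon^{19/40}$. If also $d<\epsilon$, then $L^*$ attains its maximum in this interval. The two independent Brownian motions

$$s\mapsto B(x\pm(\epsilon+s))-B(x\pm\epsilon)$$

must then stay below the line $C(\epsilon^{19/40}+\epsilon^{-1/40}s)$ for all $s\ge0$. A Brownian motion stays below $u+vs$ with probability $1-e^{-2uv}$. Therefore

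$$P(d<\epsilon)\le C(1+x)^C\epsilon^{9/10}.$$

It follows that $\|d^{-3/5}\|_{7/5}\le C(1+x)^C$. Hölder's inequality in (19) completes the proof. ∎

By (15), Lemma 6.2 and uniform integrability, $P(U_\alpha>x)$ has a right derivative at $\alpha=0$. By Lemma 6.1 it is the absolutely convergent integral

$$\iint_{a<x<b}\omega(b-a)\,E_{Q_{a,b}}\big[e^{-R(0)}\,\Xi\big]\,da\,db, \tag{20}$$

where $\Xi$ is the increment of $\Delta_0(R(0)-R)$ from $a$ to $b$.

We also need domination in $x$. Since $\varphi\le C\bar\Phi^{1/4}$,

$$|\bar\Phi(\xi_\alpha)-\bar\Phi(\xi_0)|\le C|\eta_\alpha-\eta_0|\big(\bar\Phi(\xi_\alpha)+\bar\Phi(\xi_0)\big)^{1/4}.$$

Hölder's inequality gives

$$\frac{|P(U_\alpha>x)-P(U_0>x)|}\alpha\le C(1+x)^C\big(P(U_\alpha>x)+P(U_0>x)\big)^{1/4}. \tag{21}$$

The right side decreases faster than every power of $x$, uniformly in $\alpha$.

### 6.4. The Sign of the Derivative

Since $R(a)=R(b)=0$, (12) gives

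$$\Xi=\frac12\lim_{A\to\infty}\int_{-A}^AR(y)\Big(\frac1{|y-a|}-\frac1{|y-b|}\Big)dy .$$

Put $\zeta=b-a$ and $\theta=(a+b)/2$, and move the origin to $\theta$. The integrand tends to zero at infinity, so recentring the window does not change the limit. Now $R$ is the symmetric process of Section 3, the weight in (20) is $e^{-R(-\theta)}$, and

$$\Xi=\frac12\int_0^\infty\big(R(-y)-R(y)\big)p_\zeta(y)\,dy .$$

This integral converges in $L^1$, because $E|R(y)-R(-y)|\le C|y-\zeta/2|^{1/2}$.

Let $\psi_\zeta(\theta)=E[e^{-R(-\theta)}\Xi]$. By reflection, $\psi_\zeta$ is odd. Given $R(0)$, the two halves of $R$ are independent with the same law. Hence, for $\theta>0$,

$$\psi_\zeta(\theta)=-\frac12\int_0^\infty p_\zeta(y)\,c_\zeta(\theta,y)\,dy .$$

The condition $a<x<b$ reads $|\theta-x|<\zeta/2$. Using the oddness of $\psi_\zeta$ and the symmetry of $U_\alpha$, (20) becomes

$$\frac{d}{d\alpha}P(|U_\alpha|>x)\Big|_{0+}=-\int_0^\infty\omega(\zeta)\int_{|x-\zeta/2|}^{x+\zeta/2}\int_0^\infty p_\zeta(y)\,c_\zeta(\theta,y)\,dy\,d\theta\,d\zeta . \tag{22}$$

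Clearly $p_\zeta>0$, so it remains to find the sign of $c_\zeta$. It is zero when $\theta$ and $y$ lie on opposite sides of $\zeta/2$.

Otherwise both times belong to one piece, which is either $\mathscr R$ or, given $R(0)$, a Bessel bridge. Each is a real diffusion. Two copies started in order can be coupled to remain in order by joining them when they meet, so the transition operators preserve monotonicity. Condition on the value at the earlier of the two times. The covariance of $e^{-R(\theta)}$ and $R(y)$ then becomes the covariance of a nonincreasing and a nondecreasing function of one variable, which is nonpositive. Thus $c_\zeta\ge0$.

For $y=\theta>\zeta/2$ the inequality is strict, because $R(\theta)$ is nondegenerate. By continuity it is strict for $y$ near $\theta$. Hence (22) is strictly negative for every $x>0$.

Finally, $U_\alpha$ has no atoms, so

$$E\ell(|U_\alpha|)=\ell(0+)+\int_{(0,\infty)}P(|U_\alpha|>x)\,d\ell(x).$$

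By (21) we may differentiate under the integral, and the derivative is finite. It is strictly negative because $d\ell$ is a nonzero measure. Inserting (22) and applying Tonelli's theorem gives (4). ∎
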